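# DC Trust-Region Methods with Inexact or Infrequent Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function that has a Lipschitz Hessian and is bounded below, over a closed convex set accessed through projections. The convergence theorem of Le Thi et al. for DC (difference of convex functions) trust-region methods needs exact Hessians and gives no rate. We prove that a modified method converges globally with inexact Hessians, and we bound its cost.

For the standard linearized-decrease criticality measure and any $\theta\ge1$, the method reaches accuracy $\varepsilon$ with $O(1+\theta^{-1}\varepsilon^{-3/2})$ Hessians and $O(\theta^{1/2}\varepsilon^{-3/2})$ function values and gradients, in any dimension. This trade-off was known without constraints. With convex constraints, the known bound has $\theta$ in place of $\theta^{1/2}$. If the Hessian is bounded and $\theta=O(\varepsilon^{-1/2})$, the same run uses $O(\varepsilon^{-7/4})$ projections and matrix-vector products.

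We also let the radius in the criticality measure vary. For radii at most of order $\sqrt\varepsilon$ and $\theta$ above an absolute constant, we prove a matching lower bound on the number of gradients, valid for deterministic algorithms in high dimension. It shows that the factor $\theta$ cannot be improved when criticality is measured by the distance to the normal cone.

**Keywords:** Trust-region methods, DC algorithm, convex constraints, inexact Hessians, worst-case complexity.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f$ be twice continuously differentiable. We are concerned with the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in C, \tag{1}$$

when the only operation available on $C$ is the projection $P_C$, and Hessians of $f$ are expensive or known only approximately. Throughout, $f$ is bounded below on $C$ and $\nabla^2f$ is Lipschitz continuous on $C$ with constant $\kappa$.

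Le Thi, Huynh, Pham Dinh, Vaz and Vicente [17] proposed to compute trust-region steps for (1) by the DC algorithm (DCA), each iteration of which is one projection. Their Theorem 3.1 states that the function values decrease, the steps tend to zero, and all limit points are first-order critical. It uses the exact Hessian at every iterate and does not estimate the work.

Our aim is to remove the need for exact Hessians and to determine what their absence costs. We measure criticality at $y\in C$ by

$$\chi_r(f,y)=\frac1r\max\{\langle\nabla f(y),y-x\rangle:\ x\in C,\ \|x-y\|\le r\}. \tag{2}$$

For $r=1$ this is the usual measure in trust-region theory [9, Chapter 12], [6]; other radii appear in [7]. It equals $\|\nabla f(y)\|$ if $C=\mathbb R^n$. It never exceeds $\operatorname{dist}(-\nabla f(y),N(C,y))$, where $N(C,y)$ is the normal cone.

We modify both the inner DCA loop and the radius update of [17]. The resulting method has the same convergence properties with inexact Hessians (Theorem 3.1). To summarize its cost, let $F=f(x_0)-\inf_Cf$, $\ell=\sqrt{\varepsilon/\kappa}$ and $T=F\kappa^{1/2}\varepsilon^{-3/2}$. The method does not need to know $\kappa$, $F$ or $\varepsilon$. Its initial parameters enter the bounds as stated in Theorem 3.1 and are ignored in this summary.

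* For any $\theta\ge1$, it finds a point with $\chi_r\le\varepsilon$ using $O(1+T/\theta)$ Hessians and
$$O\Big(T\min\Big\{\theta,\sqrt{\theta\max\{1,\ell/r\}}\Big\}\Big) \tag{3}$$
function values and gradients (Corollary 3.2).
* For $r\le\ell$ and $\theta$ above an absolute constant, no deterministic algorithm has a better dimension-free bound than (3) (Theorem 4.1).
* For $r\ge\ell$, Hessian errors of known size $\delta$ lead to $O(T+F\delta^{1/2}\kappa^{1/4}\varepsilon^{-7/4})$ values and gradients. If the model Hessians have norm at most $L$, the numbers of projections and matrix-vector products obey this bound with $L+\delta$ in place of $\delta$ (Corollary 3.1).
* For $r\ge\ell$ and $\nabla^2f$ Lipschitz on $\mathbb R^n$, a finite-difference version needs $O(n+n^{1/3}T)$ values and gradients and no Hessian (Corollary 3.2).

The closest earlier work falls into two groups. With convex constraints, $O(T)$ second-order evaluations suffice [6], and Hamaguchi, Marumo and Takeda [15] combine this count with $O(\varepsilon^{-2})$ projections. Lazy Hessian updates [11, 12] give $O(\theta T)$ gradients for $O(1+T/\theta)$ Hessians, or $O(n+n^{1/2}T)$ gradients alone, without counting the cost of the constrained subproblems. The results of [11, 12, 15] hold for the distance to the normal cone, and for that measure [15] shows that $\Omega(\varepsilon^{-2})$ projections are necessary. For bound constraints and other approximate optimality conditions, $\tilde O(\varepsilon^{-7/4})$ exact Hessian-vector products suffice [19, 23].

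Without constraints, Adil, Bullins, Sidford and Zhang [1] reduce $\theta$ to $\theta^{1/2}$ and $n^{1/2}$ to $n^{1/3}$, up to logarithms and using eigendecompositions. See also [8], and [22] for lower bounds. We obtain these rates, without logarithms or factorizations, on every closed convex set when $r\ge\ell$. We also show exactly how the gain in $\theta$ disappears as $r$ decreases. To our knowledge, both results are new.

Several ingredients are borrowed. Choosing increments by an online method and averaging midpoints comes from [10]. Gradient prediction comes from [21], and half-step extrapolation is used in [20]. The use of two proximal centers to save expensive gradients comes from gradient sliding [16]. Constraints on velocities appear in [18], shrunken copies of the feasible set in [3], and the conversion of a failure of convexity into descent in [4]. The summation of the radii follows [14]. The lower bound uses zero-chains and resisting oracles as in [5, 15, 24].

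Section 2 develops the inner algorithm. Section 3 presents the trust-region method and the main theorem, Section 4 proves the lower bound, and Section 5 concludes. Norms are Euclidean or spectral, $\mathbb B(x,R)$ is a closed ball, and the constants in $O(\cdot)$ are absolute from now on.

## 2 Criticality, DC models, and the inner algorithm

We use (2) for any differentiable function $\varphi$. By convexity of $C$, $\chi_r$ is nonincreasing in $r$. Also,

$$\chi_r(f,y)\le\chi_r(\varphi,y)+\|\nabla f(y)-\nabla\varphi(y)\|. \tag{4}$$

The measure can be tested with one projection. For $\omega>0$, consider the regularized gap function [13]

$$\mathcal G(y,\omega)=\max_{x\in C}\Big\{\langle\nabla f(y),y-x\rangle-\frac{\omega}{2r}\|x-y\|^2\Big\},$$

whose maximum is attained at $P_C(y-(r/\omega)\nabla f(y))$.

**Lemma 2.1** *Let $y\in C$. If $\mathcal G(y,\omega)\le\omega r/2$, then $\chi_r(f,y)\le\omega$. If $\chi_r(f,y)\le\omega/2$, then $\mathcal G(y,\omega)\le\omega r/2$.*

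**Proof.** The first claim follows from $r\chi_r\le\mathcal G+\omega r/2$. For the second, let $x\in C$ and $t=\|x-y\|$. The maximand is at most $\omega r/2$ if $t\le r$. If $t>r$, it is at most $\omega t/2-\omega t^2/(2r)<0$, since $\chi_t\le\chi_r$. □

To minimize a difference $g-h$ of convex functions, with $h$ differentiable, DCA replaces a point $v$ by a minimizer of $g(\cdot)-\langle\nabla h(v),\cdot\rangle$. We use it to build a step from $z\in C$ as a sum of $N$ increments, each in $W=(C-z)/(2N)$. The restriction to $W$ leaves room to extrapolate without leaving $C$.

Let $B$ be a symmetric approximation of the Hessian of $\varphi$, and split the gradient as

$$\nabla\varphi(z+p)=Bp+e(p).$$

The term $Bp$ is updated at every inner iteration. The remainder $e$ varies slowly if $B$ is accurate, so it is evaluated only three times in each block of $M$ iterations.

**Algorithm 2.1 (DC sweep)**

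**Input.** A function $\varphi$, a point $z\in C$, a symmetric matrix $B$, and numbers $\delta\ge0$, $R>0$, $\varepsilon>0$.

**Initialization.** Set $v_0=p_0=w_0=c_0=0$ and

$$K=\max\{1,\lceil\sqrt{\delta R/\varepsilon}\,\rceil\},\qquad M=\max\{1,\lceil K^{-1}\sqrt{\|B\|R/\varepsilon}\,\rceil\},\qquad N=KM,$$

$$s=\frac R{2N},\qquad \rho=\frac{72\varepsilon N^2}{R},\qquad\beta=\frac\rho M,\qquad W=\frac{C-z}{2N}.$$

**For** $t=1,\dots,K$, with $I_t=\{(t-1)M+1,\dots,tM\}$:

1. Compute $e_t^-=e(p_{(t-1)M})$ and $e_t^+=e(p_{(t-1)M}+Mw_{t-1})$.
2. For $j=1,\dots,M$, let $i=(t-1)M+j$ and $\lambda_j=(j-\frac12)/M$, and compute
$$b_i=(1-\lambda_j)e_t^-+\lambda_je_t^++c_{t-1},\qquad g_i=B(p_{i-1}+\tfrac12v_{i-1})+b_i,$$
$$\tilde v_i=P_W\Big(\frac{\rho v_{i-1}+\beta w_{t-1}-g_i}{\rho+\beta}\Big).$$
Set $v_i=\tilde v_i$ if $\|\tilde v_i\|\le s$, and $v_i=s\tilde v_i/\|\tilde v_i\|$ otherwise. Set $p_i=p_{i-1}+v_i$ and $y_i=p_{i-1}+\frac12v_i$. If $\|\tilde v_i\|>s$, return $z+p_i$ as a *descent point*.
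3. Set $w_t=\frac1M\sum_{i\in I_t}v_i$, $\ \bar y_t=\frac1M\sum_{i\in I_t}y_i$, and $c_t=e(\bar y_t)-\frac12(e_t^-+e_t^+)$.

**Output.** Let $\bar y=\frac1K\sum_t\bar y_t$. Let $d_*$ minimize $\langle Bd,d\rangle$ among the vectors $d=y_i-\bar y_t$ with $i\in I_t$ and $1\le t\le K$. Put $\mathcal D=\{d_*,\bar y_1-\bar y,\dots,\bar y_K-\bar y\}$. If one of the test points

$$p=p_N,\qquad p=\bar y/2,\qquad p=p_N\pm d\quad(d\in\mathcal D) \tag{5}$$

satisfies $\varphi(z+p)\le\varphi(z)-\varepsilon R$, return $z+p$ as a *descent point*. Otherwise return $z+\bar y$ as a *candidate*.

The vector $\tilde v_i$ is the result of one DCA iteration from $v_{i-1}$, with components

$$g(v)=\tfrac\rho2\|v\|^2+\tfrac\beta2\|v-w_{t-1}\|^2+\iota_W(v),\qquad h(v)=\tfrac\rho2\|v\|^2-\tfrac14\langle Bv,v\rangle-\langle Bp_{i-1}+b_i,v\rangle,$$

where $\iota_W$ is the indicator function of $W$. Since $P_W(v)=(P_C(z+2Nv)-z)/(2N)$, no projection onto an intersection with a ball is needed. A sweep costs $O(K)$ values and gradients of $\varphi$, and $O(N)$ projections onto $C$ and products with $B$.

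**Lemma 2.2** *All points at which Algorithm 2.1 evaluates $\varphi$ or $\nabla\varphi$, and the point it returns, lie in $C\cap\mathbb B(z,R)$. Suppose that a symmetric matrix $H$ satisfies $\|H-B\|\le\delta$ and*

$$\|\nabla\varphi(z+p)-\nabla\varphi(z)-Hp\|\le\varepsilon\quad\text{for all }p\in D:=(C-z)\cap\mathbb B(0,R). \tag{6}$$

*Then a descent point $x$ satisfies $\varphi(x)\le\varphi(z)-\varepsilon R$, and a candidate $x$ satisfies $\chi_r(\varphi,x)\le192\varepsilon$ for every $r\ge R$.*

**Proof.** *Feasibility.* The convex set $D$ contains $0$ and every $2Nv_i$. It therefore contains $\sum\alpha_iv_i$ whenever $\alpha_i\in[0,2]$ for all $i$. The vectors $p_i$, $y_i$, $\bar y_t$ and $\bar y$ have coefficients in $[0,1]$. Hence $p_{(t-1)M}+Mw_{t-1}$ and the points (5) have coefficients in $[0,2]$. This proves the first claim.

*Notation.* Let $q(p)=\langle\nabla\varphi(z),p\rangle+\frac12\langle Hp,p\rangle$ and $E=H-B$. By (6),

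$$|\varphi(z+p)-\varphi(z)-q(p)|\le\varepsilon R\qquad(p\in D). \tag{7}$$

The choice of parameters gives

$$\rho s^2=18\varepsilon R,\qquad\|B\|s^2\le\tfrac14\varepsilon R,\qquad\delta M^2s^2\le\tfrac14\varepsilon R,\qquad\|B\|\le\rho,\qquad4\delta M\le\beta. \tag{8}$$

For $i=(t-1)M+j$, let

$$d_i=y_i-p_{(t-1)M}-(j-\tfrac12)w_{t-1}=\sum_{i'\in I_t,\ i'<i}(v_{i'}-w_{t-1})+\tfrac12(v_i-w_{t-1}).$$

Then $\|d_i\|\le2Ms$. For a completed block, let $Q_t=\sum_{i\in I_t}\|v_i-w_{t-1}\|^2$, so that $\|d_i\|\le\sqrt{MQ_t}$ on $I_t$. Let $\bar d_t$ be the mean of the $d_i$ over $I_t$, and let $\bar d_0=0$.

By (6), $e(p)$ is within $\varepsilon$ of the affine map $\nabla\varphi(z)+Ep$. Substituting this in the definitions of $b_i$ and $c_{t-1}$ gives, for $i\in I_t$,

$$\nabla q(y_i)=g_i+\tfrac12B(v_i-v_{i-1})+E(d_i-\bar d_{t-1})+\zeta_i,\qquad\|\zeta_i\|\le3\varepsilon. \tag{9}$$

*The main inequality.* Let $l\in I_t$ be an index reached by the sweep. Let $u\in W$ with $\|u\|\le s$, and require $u=0$ if $v_l\ne\tilde v_l$. We claim that

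$$q(p_l)-\sum_{i\le l}\langle\nabla q(y_i),u\rangle+\frac\rho2\|v_l-u\|^2\le\rho\|u\|^2+7\varepsilon R. \tag{10}$$

Since $q(p_i)-q(p_{i-1})=\langle\nabla q(y_i),v_i\rangle$, the first two terms equal $\sum_{i\le l}\langle\nabla q(y_i),v_i-u\rangle$. We bound the contributions of the four terms of (9) to this sum. Write $V=\sum_{i\le l}\|v_i-v_{i-1}\|^2$.

(a) For $i\in I_\tau$ with $i\le l$, we have

$$\langle g_i+\rho(v_i-v_{i-1})+\beta(v_i-w_{\tau-1}),\,v_i-u\rangle\le0.$$

If $v_i=\tilde v_i$, this characterizes the projection. If $v_i=\alpha\tilde v_i$ with $\alpha\in(0,1)$, then $u=0$, and the left side is $\alpha$ times its value at $\tilde v_i$, minus $\alpha(1-\alpha)(\rho+\beta)\|\tilde v_i\|^2$. So the inequality holds in that case too.

Now use $2\langle a-v,v-u\rangle=\|a-u\|^2-\|v-u\|^2-\|v-a\|^2$. The terms $\rho\langle v_{i-1}-v_i,v_i-u\rangle$ sum to $\frac\rho2(\|u\|^2-\|v_l-u\|^2-V)$. By convexity of the squared norm and $\beta M=\rho$, the terms $\beta\langle w_{\tau-1}-v_i,v_i-u\rangle$ of a block $\tau<t$ sum to at most

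$$\tfrac\rho2\big(\|w_{\tau-1}-u\|^2-\|w_\tau-u\|^2\big)-\tfrac\beta2Q_\tau.$$

Those of block $t$ sum to at most $\frac\rho2\|w_{t-1}-u\|^2$. Therefore

$$\sum_{i\le l}\langle g_i,v_i-u\rangle\le\rho\|u\|^2-\frac\rho2\|v_l-u\|^2-\frac\rho2V-\frac\beta2\sum_{\tau<t}Q_\tau.$$

(b) By symmetry of $B$ and (8), the second term of (9) contributes

$$\frac14\Big(\langle B(v_l-u),v_l-u\rangle-\langle Bu,u\rangle+\sum_{i\le l}\langle B(v_i-v_{i-1}),v_i-v_{i-1}\rangle\Big)\le\varepsilon R+\frac\rho2V.$$

(c) For $1\le\tau\le t-2$, pair the terms containing $d_i$, $i\in I_\tau$, with the terms containing $\bar d_\tau$ in the next block. Their sum is $\sum_{i\in I_\tau}\langle Ed_i,v_i-w_{\tau+1}\rangle$. A mean minimizes the sum of squared distances, so

$$\sum_{i\in I_\tau}\|v_i-w_{\tau+1}\|\le\sum_{i\in I_\tau}\|v_i-w_\tau\|+M\|w_{\tau+1}-w_\tau\|\le\sqrt{MQ_\tau}+\sqrt{MQ_{\tau+1}}.$$

The paired terms thus contribute at most

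$$\delta M\sum_{\tau\le t-2}\big(Q_\tau+\sqrt{Q_\tau Q_{\tau+1}}\big)\le2\delta M\sum_{\tau<t}Q_\tau\le\frac\beta2\sum_{\tau<t}Q_\tau.$$

At most $3M$ terms remain, each bounded by $\delta\cdot2Ms\cdot2s$. They contribute at most $3\varepsilon R$.

(d) The errors $\zeta_i$ contribute at most $N\cdot3\varepsilon\cdot2s=3\varepsilon R$.

Adding (a)–(d) proves (10).

*Descent points.* If the sweep stops in item 2 at index $l$, then $\|v_l\|=s$. Inequality (10) with $u=0$ gives $q(p_l)\le-2\varepsilon R$, and (7) gives the required decrease. A descent point found among (5) has this decrease by construction.

*Candidates.* Now $v_i=\tilde v_i$ for all $i$, and $q\ge-2\varepsilon R$ at all points (5). By (10) with $u=0$, we have $q(p_i)\le7\varepsilon R$ for all $i$. Hence

$$q(y_i)=\tfrac12\big(q(p_{i-1})+q(p_i)\big)-\tfrac18\langle Hv_i,v_i\rangle\le8\varepsilon R,$$

$$\langle Hd,d\rangle=q(p_N+d)+q(p_N-d)-2q(p_N)\ge-18\varepsilon R\qquad(d\in\mathcal D).$$

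Every $d=y_i-\bar y_t$ with $i\in I_t$ has $\|d\|\le Ms$, so $|\langle Ed,d\rangle|\le\varepsilon R/4$. By the choice of $d_*$, each such vector satisfies $\langle Hd,d\rangle\ge-19\varepsilon R$. Averaging first within blocks and then over blocks, we get

$$q(\bar y_t)=\frac1M\sum_{i\in I_t}\Big(q(y_i)-\tfrac12\langle H(y_i-\bar y_t),y_i-\bar y_t\rangle\Big)\le18\varepsilon R,$$

$$q(\bar y)=\frac1K\sum_t\Big(q(\bar y_t)-\tfrac12\langle H(\bar y_t-\bar y),\bar y_t-\bar y\rangle\Big)\le27\varepsilon R.$$

Consequently $\langle\nabla q(\bar y),\bar y\rangle=3q(\bar y)-4q(\bar y/2)\le89\varepsilon R$.

For $p\in D$, apply (10) with $l=N$ and $u=p/(2N)$. This gives $-\frac12\langle\nabla q(\bar y),p\rangle\le(18+7+2)\varepsilon R$, and so

$$\langle\nabla q(\bar y),\bar y-p\rangle\le143\varepsilon R\qquad(p\in D).$$

Since $\|\bar y\|\le Ns/2=R/4$, the set $D$ contains every point of $C-z$ within $3R/4$ of $\bar y$. With (6), we obtain $\chi_{3R/4}(\varphi,z+\bar y)\le\frac43\cdot143\varepsilon+\varepsilon\le192\varepsilon$. Monotonicity in $r$ completes the proof. □

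## 3 The DC trust-region method with inexact Hessians

Iteration $k$ has a radius $\Delta_k$, an estimate $\sigma_k$ of the Lipschitz constant, a symmetric matrix $B_k$, and an estimate $\delta_k$ of the error in $B_k$. It seeks either a decrease of order $\sigma_k\Delta_k^3$ or a point whose criticality is of order $\sigma_k\Delta_k^2$. The quadratic model centered at $a$ is, up to a constant,

$$m_k(x,a)=\langle\nabla f(a),x-a\rangle+\tfrac12\langle B_k(x-a),x-a\rangle.$$

**Algorithm 3.1 (DC trust-region algorithm with inexact Hessians)**

**Step 0 (initialization).** Choose $x_0\in C$, positive numbers $\Delta_0,\sigma_0,r$, and $\eta\in(0,\frac12]$. Set $k=0$.

**Step 1 (model).** Choose a symmetric $B_k$ and $\delta_k\ge0$. Set

$$\varepsilon_k=\sigma_k\Delta_k^2,\qquad\theta_k=\delta_k\Delta_k/\varepsilon_k,\qquad J_k=\lceil\Delta_k/r\rceil,\qquad R_k=\Delta_k/J_k.$$

**Step 2 (step calculation).** Set $z_0=x_k$. For $j=1,\dots,J_k$, run Algorithm 2.1 with input $(\varphi_j,z_{j-1},B_k,\delta_k,R_k,\varepsilon_k)$. If it returns a descent point, call it $z_j$. If it returns a candidate, call it $\hat x_k$ and go to Step 3. The functions $\varphi_j$ are chosen as follows.

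* If $J_k\le4\theta_k$, then $\varphi_j=f$.
* Otherwise, group the sweeps into consecutive batches of size $\lfloor J_k/(4\theta_k)\rfloor$, the last possibly shorter (a single batch if $\theta_k=0$). Take $\varphi_j=m_k(\cdot,a)$, where $a$ is the starting point of the current batch.

**Step 3 (acceptance and update).**

* *Successful iteration.* If no candidate was returned and $f(x_k)-f(z_{J_k})\ge\eta\varepsilon_k\Delta_k$, set $(x_{k+1},\Delta_{k+1},\sigma_{k+1})=(z_{J_k},2\Delta_k,\sigma_k)$.
* *Certifying iteration.* If a candidate was returned and $\mathcal G(\hat x_k,400\varepsilon_k)\le200\varepsilon_kr$, set $(x_{k+1},\Delta_{k+1},\sigma_{k+1})=(x_k,\Delta_k/2,\sigma_k)$.
* *Unsuccessful iteration.* In all other cases, set $(x_{k+1},\Delta_{k+1},\sigma_{k+1})=(x_k,\Delta_k/2,4\sigma_k)$.

Return to Step 1 with $k+1$ in place of $k$.

By Lemma 2.2, the sweeps of iteration $k$ stay in $C\cap\mathbb B(x_k,\Delta_k)$. By Lemma 2.1, every certifying iteration satisfies

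$$\chi_r(f,\hat x_k)\le400\varepsilon_k. \tag{11}$$

The approximate solutions delivered by the method are these points $\hat x_k$.

The error estimates need to be correct only when $\sigma_k$ is large. We assume that, for some $\bar\kappa\ge4\kappa$,

$$\|B_k-\nabla^2f(x_k)\|\le\delta_k\quad\text{whenever}\quad\sigma_k\ge\bar\kappa. \tag{12}$$

Exact Hessians satisfy (12) with $\delta_k=0$. If the errors are bounded by an unknown constant $\delta$, then (12) holds with $\delta_k=\sigma_k$ and $\bar\kappa=\max\{4\kappa,\delta\}$. Define

$$\bar\sigma=\max\{\sigma_0,4\bar\kappa\},\qquad A=2\sigma_0\Delta_0^3+\frac{15}\eta\Big(f(x_0)-\inf_Cf\Big).$$

**Theorem 3.1** *Let $f$ be twice continuously differentiable and bounded below on $C$, with $\nabla^2f$ $\kappa$-Lipschitz on $C$. Suppose that Algorithm 3.1 is run with matrices satisfying (12).*

*(i) The sequence $\{f(x_k)\}$ is nonincreasing, $\|x_{k+1}-x_k\|\to0$, and every limit point $x_\infty$ of $\{x_k\}$ satisfies $0\in\nabla f(x_\infty)+N(C,x_\infty)$.*

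*(ii) Let $0<\varepsilon\le\sigma_0\Delta_0^2$, and put*

$$\ell=\sqrt{\varepsilon/\bar\sigma},\qquad T=A\bar\sigma^{1/2}\varepsilon^{-3/2},\qquad\nu=\max\{1,\ell/r\}.$$

*There is a first certifying iteration $k_\varepsilon$ with $400\varepsilon_k\le\varepsilon$. It satisfies $\chi_r(f,\hat x_{k_\varepsilon})\le\varepsilon$ and $k_\varepsilon=O(T)$.*

*(iii) Suppose that $\theta\ge1$ and $\delta_k\le\theta\max\{\sigma_k\Delta_k,\sqrt{\bar\sigma\varepsilon}\}$ for $k\le k_\varepsilon$. Apart from forming the matrices $B_k$, iterations $0,\dots,k_\varepsilon$ use*

$$O\big(T\min\{\theta,\sqrt{\nu\theta}\}\big) \tag{13}$$

*values and gradients of $f$. If also $\|B_k\|\le L$ for $k\le k_\varepsilon$, they use*

$$O\Big(T\sqrt{\nu\big(\nu+\theta+L/\sqrt{\bar\sigma\varepsilon}\big)}\Big) \tag{14}$$

*projections onto $C$ and products with the matrices $B_k$.*

**Proof.** We first show that an iteration with $\sigma_k\ge\bar\kappa$ cannot be unsuccessful. At such an iteration, $\kappa\Delta_k^2\le\varepsilon_k/4$.

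If $\varphi_j=f$, the hypotheses of Lemma 2.2 hold with $H=\nabla^2f(x_k)$, because the left side of (6) is at most $\kappa\Delta_kR_k$. If $\varphi_j=m_k(\cdot,a)$, they hold with $H=B_k$. In the latter case, any $x\in C\cap\mathbb B(z_{j-1},R_k)$ satisfies $\|x-a\|\le\Delta_k$, and the batch size ensures that $\delta_k\|x-a\|\le\varepsilon_k/4$. Thus

$$\|\nabla f(x)-\nabla\varphi_j(x)\|\le(\delta_k+\kappa\Delta_k)\|x-a\|\le\varepsilon_k/2.$$

In both cases, each descent point lowers $f$ by at least $\varepsilon_kR_k/2$. If all $J_k$ sweeps return descent points, the iteration is successful. If a candidate is returned, then $R_k\le r$, Lemma 2.2 and (4) give $\chi_r(f,\hat x_k)\le200\varepsilon_k$, and the iteration is certifying by Lemma 2.1. It follows that $\sigma_k\le\bar\sigma$ for all $k$, and that only finitely many iterations are unsuccessful.

Next, let $a_k=\varepsilon_k\Delta_k=\sigma_k\Delta_k^3$. We have $a_{k+1}=8a_k$ at successful iterations and $a_{k+1}\le a_k/2$ at all others. The sum of $a_k$ over successful iterations is at most $(f(x_0)-\inf_Cf)/\eta$. For every $l$, therefore,

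$$\sum_{k\le l}a_k\le a_0+\frac12\sum_{k\le l}a_k+\frac{15}{2\eta}\Big(f(x_0)-\inf_Cf\Big),$$

which yields

$$\sum_{k\ge0}\varepsilon_k\Delta_k\le A. \tag{15}$$

Since $\sigma_0\le\sigma_k\le\bar\sigma$, both $\Delta_k$ and $\varepsilon_k$ tend to zero.

(i) Monotonicity follows from Step 3, and $\|x_{k+1}-x_k\|\le\Delta_k\to0$. Let $x_{k_i}\to x_\infty$, where we may assume that every $k_i$ comes after the last unsuccessful iteration. Since $\Delta_k\to0$, there is a first certifying iteration $j_i\ge k_i$. The radius doubles at iterations $k_i,\dots,j_i-1$, so

$$\|\hat x_{j_i}-x_{k_i}\|\le\sum_{k=k_i}^{j_i}\Delta_k\le2\Delta_{j_i}\to0.$$

Let $x\in C$ with $\|x-x_\infty\|<r$. For large $i$, (11) gives $\langle\nabla f(\hat x_{j_i}),\hat x_{j_i}-x\rangle\le400r\varepsilon_{j_i}$. In the limit, $\langle\nabla f(x_\infty),x_\infty-x\rangle\le0$. By convexity this extends to all $x\in C$.

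(ii) The tolerance $\varepsilon_k$ decreases only at certifying iterations, and then by a factor of $4$. Since it starts at or above $\varepsilon$ and tends to zero, $k_\varepsilon$ exists and $\varepsilon_k\ge\varepsilon/1600$ for $k\le k_\varepsilon$. The bound on $\chi_r$ is (11). From here on, all sums run over $k\le k_\varepsilon$. Using (15) and $A=T\ell\varepsilon$, we find

$$\Delta_k\ge\ell/40\quad(k\le k_\varepsilon),\qquad\sum\Delta_k\le1600\,T\ell. \tag{16}$$

Hence $k_\varepsilon+1\le64000\,T$.

(iii) We have $J_k\le1+\Delta_k/r$, and the hypothesis on $\delta_k$ gives $\theta_k\le\theta\max\{1,1600\Delta_k/\ell\}$. By (16),

$$\sum J_k=O(T\nu),\qquad\sum\theta_k=O(T\theta),\qquad\sum\Delta_k/\varepsilon_k=O\big(T/\sqrt{\bar\sigma\varepsilon}\big). \tag{17}$$

The sweeps of iteration $k$ have $K=\max\{1,\lceil\sqrt{\theta_k/J_k}\rceil\}$. If $J_k\le4\theta_k$, then $J_kK\le2\sqrt{J_k\theta_k}\le4\theta_k$. Otherwise $\theta_k\le\sqrt{J_k\theta_k}$, and Step 2 uses one gradient of $f$ for each of at most $1+8\theta_k$ batches. In both cases, the iteration uses $O(1+\min\{\theta_k,\sqrt{J_k\theta_k}\})$ values and gradients. Summing with (17) and the Cauchy–Schwarz inequality gives (13).

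Finally, $N\le K+\sqrt{LR_k/\varepsilon_k}$. Iteration $k$ uses $O(J_kN)$ projections and products, and

$$J_kN\le J_k+\sqrt{J_k\theta_k}+\sqrt{J_kL\Delta_k/\varepsilon_k}.$$

Summing in the same way gives (14). □

Part (i) is the conclusion of [17, Theorem 3.1], now without exact Hessians. The lower bound on $f$ is also used in the proof given there. We next apply part (iii) to two choices of $B_k$. In both corollaries, $f$ and $\varepsilon$ are as in Theorem 3.1, and $\bar\sigma=\max\{\sigma_0,16\kappa\}$.

**Corollary 3.1** *Suppose that $\|B_k-\nabla^2f(x_k)\|\le\delta$ and $\delta_k=\delta$ for all $k$, and that $r\ge\ell$. Then a point with $\chi_r\le\varepsilon$ is found with*

$$O\Big(A\big(\bar\sigma^{1/2}\varepsilon^{-3/2}+\delta^{1/2}\bar\sigma^{1/4}\varepsilon^{-7/4}\big)\Big)$$

*values and gradients. If $\|B_k\|\le L$, the same bound with $L+\delta$ in place of $\delta$ holds for projections and matrix-vector products.*

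**Proof.** Apply Theorem 3.1 with $\bar\kappa=4\kappa$, $\nu=1$ and $\theta=\max\{1,\delta/\sqrt{\bar\sigma\varepsilon}\}$. □

The dependence of the gradient count on $\delta$ cannot be improved. Zhou [24] considers functions on $\mathbb R^n$ with $\delta$-Lipschitz gradient, $\kappa$-Lipschitz Hessian and initial gap $F$. That paper proves that, for small $\varepsilon$ and large $n$, deterministic first-order methods need $\Omega(F\delta^{1/2}\kappa^{1/4}\varepsilon^{-7/4})$ evaluations to reach $\|\nabla f\|\le\varepsilon$. For these functions, the uninformative matrix $B_k=0$ has error at most $\delta$.

The second choice reuses Hessians. Fix $\theta\ge1$ and set $\delta_k=\theta\sigma_k\Delta_k$. A *refresh* at iteration $j$ computes a symmetric $B_j$ with $\|B_j-\nabla^2f(x_j)\|\le\kappa\Delta_j$, for example the exact Hessian. Iteration $0$ is a refresh. At a later iteration $k$, with $j$ the latest refresh, keep $B_k=B_j$ if

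$$\|x_k-x_j\|+\Delta_j\le\theta\Delta_k, \tag{18}$$

and refresh otherwise.

**Corollary 3.2** *Under this rule, all conclusions of Theorem 3.1 hold, and there are $1+O(T/\theta)$ refreshes up to iteration $k_\varepsilon$. If $\nabla^2f$ is $\kappa$-Lipschitz on $\mathbb R^n$ and $r\ge\ell$, then finite-difference refreshes with $\theta=n^{2/3}$ find a point with $\chi_r\le\varepsilon$ using $O(n+n^{1/3}T)$ values and gradients in total.*

**Proof.** Inequality (18) holds for the matrix in use, including when $j=k$. It gives $\|B_k-\nabla^2f(x_k)\|\le\kappa\theta\Delta_k$, so (12) holds with $\bar\kappa=4\kappa$. The hypothesis on $\delta_k$ in part (iii) is immediate.

If $j<k\le k_\varepsilon$ are consecutive refreshes, then

$$\frac{\theta\ell}{40}\le\theta\Delta_k<\|x_k-x_j\|+\Delta_j\le2\sum_{i=j}^{k-1}\Delta_i.$$

By (16), there are fewer than $128000\,T/\theta$ refreshes after the first.

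Forward differences of $\nabla f$ with step $\Delta_j/\sqrt n$ approximate each column of $\nabla^2f(x_j)$ within $\kappa\Delta_j/(2\sqrt n)$. After symmetrization they give a valid refresh, at a cost of $n+1$ gradients. The total is $O(n+nT/\theta+\sqrt\theta\,T)$, and $\theta=n^{2/3}$ gives the claim. □

Small radii cover the distance to the normal cone. Suppose that $\|\nabla^2f\|\le L$ on $C$, that refreshes are exact, and that $r=\varepsilon/L$. Given $y$ with $\chi_r(f,y)\le\varepsilon$, let $y^+=P_C(y-\nabla f(y)/L)$ and $d=y-y^+$. Since $\langle\nabla f(y),d\rangle\ge L\|d\|^2$, the inequality $\|d\|>r$ would imply $\chi_r(f,y)>\varepsilon$. Hence $L\|d\|\le\varepsilon$. As $Ld-\nabla f(y)\in N(C,y^+)$, we get

$$\operatorname{dist}(-\nabla f(y^+),N(C,y^+))\le2\varepsilon.$$

For $1\le\theta\le L/\sqrt{\bar\sigma\varepsilon}$, the cost is $O(1+T/\theta)$ Hessians, $O(\theta T)$ gradients and $O(AL\varepsilon^{-2})$ projections. The case $\theta=1$ has the same orders as the second-order result of [15].

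## 4 A matching lower bound

### 4.1 Statement

In this section $\kappa,F,\varepsilon>0$ are given, and $\ell_*=\sqrt{\varepsilon/\kappa}$, $T_*=F/(\varepsilon\ell_*)$. Let $\mathcal P$ be the class of problems (1), in all dimensions, such that:

* $C$ contains $x_0=0$ and is a box, possibly unbounded, in some orthonormal coordinates;
* $f$ is a cubic polynomial with $\kappa$-Lipschitz Hessian;
* $f(0)-\inf_Cf\le F$ and $\|\nabla^2f(0)\|\le\kappa F/\varepsilon$.

An algorithm learns about the problem only by querying $(f,\nabla f)$, $\nabla^2f$ or $P_C$, at arbitrary points.

**Theorem 4.1** *Let $0<r\le\ell_*$, and let $n_H\ge1$ be an integer with $\theta:=T_*/n_H\ge2\cdot10^6$. Suppose that, on every problem in $\mathcal P$, a deterministic algorithm returns $y\in C$ with $\chi_r(f,y)\le\varepsilon$ after at most $n_G$ first-order queries, $n_H$ Hessian queries and $n_P$ projections. Then, whatever the finite number $n_P$,*

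$$n_G\ge c\,T_*\min\big\{\theta,\sqrt{\theta\ell_*/r}\big\},$$

*where $c>0$ is an absolute constant.*

Corollary 3.2 attains this bound up to a constant factor. Take $\eta=\frac12$, $\sigma_0=4\kappa$, $\Delta_0=\sqrt{\varepsilon/\sigma_0}$, and exact refreshes with parameter a large multiple of $T_*/n_H$. Then $T=O(T_*)$ and at most $n_H$ Hessians are used. The number of projections is bounded uniformly on $\mathcal P$, because (16) gives $\|B_k\|=O(\kappa F/\varepsilon)$.

The optimal trade-off is thus $n_G^2n_H\asymp T_*^3$ at $r=\ell_*$, and $n_Gn_H\asymp T_*^2$ for $r\le\ell_*/\theta$. The second lower bound also applies to the distance to the normal cone, which dominates every $\chi_r$.

### 4.2 The hard problem

Set

$$D=\frac{F}{60000\,n_H\varepsilon}=\frac{\theta\ell_*}{60000},\qquad\lambda=\frac{\kappa D}{32},\qquad R=\max\Big\{r,\frac\varepsilon\lambda\Big\},$$

$$K=\big\lceil\sqrt{\lambda R/\varepsilon}\,\big\rceil,\qquad J=\lceil D/R\rceil,\qquad b=\frac{40K^{3/2}\varepsilon}\lambda,\qquad\gamma=\frac{40\varepsilon}b.$$

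These symbols, and those below, are local to this section. Since $D\ge32\ell_*$ and $\varepsilon/\lambda=32\ell_*^2/D$, we have

$$R\le\ell_*\le D/32,\qquad\lambda R/\varepsilon\le K^2\le4\lambda R/\varepsilon,\qquad\gamma\le\lambda. \tag{19}$$

There are $2n_H$ groups of variables. Group $g$ consists, in this order, of

$$c_g,\ \ s_{g,0},\ \ w_{g,1,1},\dots,w_{g,1,K},\ \ s_{g,1},\ \ \dots,\ \ w_{g,J,1},\dots,w_{g,J,K},\ \ s_{g,J}.$$

Let $n_1\ge JK$ be the size of a group, let $n_0=2n_Hn_1$, and let $\xi\in\mathbb R^{n_0}$ list all variables in order. The box $C_0$ is defined by $0\le c_g\le D$ and $0\le s_{g,j}\le b$. The $w$ variables are free.

Let $\xi^g$ collect the variables of group $g$ other than $c_g$. Put $\alpha_g=c_g/D$, with the conventions

$$w_{g,j,0}=s_{g,j-1},\qquad w_{g,0,K}=s_{g-1,J},\qquad s_{0,J}=b,\qquad\alpha_0=1.$$

Define

$$Q_g=\frac\lambda2\sum_{j=1}^J\sum_{i=1}^K(w_{g,j,i}-w_{g,j,i-1})^2-\frac\lambda K\sum_{j=0}^Jw_{g,j,K}\,s_{g,j},$$

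$$\psi(\xi)=\sum_g\Big(\alpha_g\big(Q_g-2\lambda\|\xi^g\|^2\big)-\gamma\alpha_{g-1}s_{g-1,J}\,c_g\Big),\qquad f_0(\xi)=\psi(\xi)+2\lambda\sum_g\|\xi^g\|^2.$$

The factor $\alpha_g$ hides the structure of group $g$ from Hessian queries until that group is approached.

**Lemma 4.1** *(a) We have $f_0(0)=0$, $f_0\ge-F$ on $C_0$, and $\|\nabla^2\psi(0)\|\le5\lambda$. The Hessian of $\psi$ is $\kappa$-Lipschitz.*

*(b) If $\xi$ is supported on the first $t$ coordinates, then $\nabla\psi(\xi)$ is supported on the first $t+1$ coordinates, and $\nabla^2\psi(\xi)$ on the first $t+n_1$ rows and columns.*

*(c) If $\xi\in C_0$ and $\chi_r(f_0,\xi)\le\varepsilon$ relative to $C_0$, then $\xi_{n_0}\ne0$.*

**Proof.** (a) Let $\xi\in C_0$ and $j\ge1$, and write $d=w_{g,j,K}-s_{g,j-1}$. The terms of $Q_g$ with index $j$ sum to at least

$$\frac\lambda K\Big(\frac{d^2}2-(s_{g,j-1}+d)s_{g,j}\Big)\ge-\frac{3\lambda b^2}{2K}.$$

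The term with $j=0$ obeys the same bound. By (19), $\lambda b^2/K\le6400\varepsilon R$ and $J+1\le3D/R$, so $Q_g\ge-28800\varepsilon D$. Since $\gamma bD=40\varepsilon D$, we get $f_0\ge-2n_H\cdot28840\varepsilon D\ge-F$.

Without its $j=0$ term, $Q_g$ is a quadratic form in $\xi^g$ whose Hessian has absolute row sums at most $4\lambda$. Its absolute value is therefore at most $2\lambda\|\xi^g\|^2$. The $j=0$ term is nonpositive on $C_0$, so

$$Q_g\le2\lambda\|\xi^g\|^2\quad\text{on }C_0. \tag{20}$$

The same estimate bounds the absolute value of the homogeneous cubic part of $\psi$ by $(4\lambda+\frac\lambda2+\frac\gamma2)\|\xi\|^3/D\le5\lambda\|\xi\|^3/D$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal [2]. Hence $\|\nabla^3\psi\|\le30\lambda/D\le\kappa$.

The only quadratic monomial of $\psi$ is $c_1s_{1,0}$. Its coefficient has modulus $\lambda b/(KD)\le160\lambda R/D\le5\lambda$.

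(b) Consider a monomial of $\psi$ whose last variable is $\xi_m$, with $m\ge2$. It is divisible by $\xi_m^2$ or by $\xi_{m-1}\xi_m$. If $m\ge t+2$, its gradient therefore vanishes at $\xi$.

The indices of the variables in a cubic monomial differ by at most $n_1$, and its Hessian vanishes unless one of those variables is nonzero. The remaining monomials involve only $\xi_1$ and $\xi_2$. This proves (b).

(c) The hypothesis has two consequences. First, the gradient of $f_0$ in the free variables has norm at most $\varepsilon$. Second, a bounded variable whose partial derivative is at most $-\omega$, with $\omega>\varepsilon$, lies within $\varepsilon r/\omega$ of its upper bound. We call this the *bound property*.

We prove by induction that $\alpha_g\ge\frac12$ and $s_{g,J}\ge b/2$. This holds for $g=0$; assume it for $g-1$. By (20), $\partial f_0/\partial c_g\le-\gamma b/4=-10\varepsilon$. The bound property gives $1-\alpha_g\le r/(10D)$. Also $K^2r/D\le\kappa Rr/(8\varepsilon)\le\frac18$. Hence $1-\alpha_g\le1/(80K^2)$, so $\alpha_g\ge\frac12$ and

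$$\mu:=4\lambda(1-\alpha_g)\quad\text{satisfies}\quad0\le\mu b/2\le\varepsilon/\sqrt K.$$

We now drop the index $g$ where possible. For $1\le j\le J$, put $\pi_{j,i}=\alpha_g\lambda(w_{j,i}-w_{j,i-1})$ for $1\le i\le K$, and $\pi_{j,K+1}=\alpha_g\lambda s_j/K\ge0$. Then

$$\partial f_0/\partial w_{j,i}=\pi_{j,i}-\pi_{j,i+1}+\mu w_{j,i}.$$

Suppose that $w_{j,i}<b/2$ with $1\le i\le K$. Let $i'>i$ be the first index with $w_{j,i'}\ge b/2$, or $i'=K+1$ if there is none. Then $\pi_{j,i'}\ge0$. Summing the last identity from $i$ to $i'-1$ gives

$$\pi_{j,i}\ge-\sqrt K\varepsilon-K\mu b/2\ge-2\sqrt K\varepsilon. \tag{21}$$

We deduce two implications.

*If $w_{j,K}\ge b/4$, with $0\le j\le J$, then $s_j\ge b/2$.* Suppose that $s_j<b/2$. For $j<J$, we have $\pi_{j+1,1}\ge-2\sqrt K\varepsilon$, either by (21) or because $w_{j+1,1}\ge b/2>s_j$. Thus

$$\frac{\partial f_0}{\partial s_j}=\mu s_j-\frac{\alpha_g\lambda}Kw_{j,K}-\pi_{j+1,1}\le(1-5+2)\sqrt K\varepsilon=-2\sqrt K\varepsilon.$$

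For $j=J$, the term $-\pi_{j+1,1}$ is replaced by nonpositive terms from group $g+1$, if any, and the estimate still holds. The bound property and $r\le K^2\varepsilon/\lambda$ give $b-s_j\le r/(2\sqrt K)\le b/2$, a contradiction.

*If $s_{j-1}\ge b/2$, with $1\le j\le J$, then $w_{j,K}\ge b/4$.* Start from the last $i\ge0$ with $w_{j,i}\ge b/2$. By (21), each later increment is at least $-4\sqrt K\varepsilon/\lambda$. Hence $w_{j,K}\ge b/2-b/10$.

Since $w_{g,0,K}=s_{g-1,J}\ge b/2$, alternating these implications yields $s_{g,J}\ge b/2$. For $g=2n_H$, this is the last coordinate. □

### 4.3 Proof of Theorem 4.1

Work in $\mathbb R^{n'}\times\mathbb R^{n'}$ with $n'=n_0+n_G+n_H+n_P+1$, and let $\Pi$ project onto the second factor. Let $U$ have orthonormal columns $u_1,\dots,u_{n_0}$. The columns corresponding to the variables $c_g$ lie in the first factor, and all others lie in the second. Define

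$$f(x)=2\lambda\|\Pi x\|^2+\psi(U^\top x),\qquad C=\{x:\ U^\top x\in C_0\}.$$

Then $f(x)=f_0(U^\top x)+2\lambda\|\Pi(I-UU^\top)x\|^2$ and $\|\nabla^2f(0)\|\le9\lambda\le\kappa F/\varepsilon$. By Lemma 4.1(a), this problem belongs to $\mathcal P$. Moreover, $\chi_r(f,x)\ge\chi_r(f_0,U^\top x)$ for $x\in C$, and

$$P_C(x)=x+U\big(P_{C_0}(U^\top x)-U^\top x\big).$$

We choose the columns while the algorithm runs. Each new column is taken orthogonal to the previous columns and to all points queried so far, including the current one. The dimension $n'$ permits this.

Suppose that $t$ columns have been fixed when a query $x$ arrives. However $U$ is later completed, $U^\top x$ is supported on the first $t$ coordinates. A projection query can then be answered without fixing a new column. By Lemma 4.1(b), a first-order query needs at most one new column, and a Hessian query at most $n_1$.

If $n_G<n_Hn_1$, fewer than $n_0$ columns are fixed when the algorithm returns $y$. We complete $U$ with $u_{n_0}\perp y$. All answers are correct for the resulting problem, but Lemma 4.1(c) shows that $y$ is not an acceptable output. Therefore

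$$n_G\ge n_HJK\ge n_HD\sqrt{\frac\lambda{\varepsilon R}}=\frac{T_*}{60000}\min\Big\{\frac D{32\ell_*},\sqrt{\frac D{32r}}\Big\}.$$

Substituting $D=\theta\ell_*/60000$ proves the theorem. □

## 5 Conclusions

A DC trust-region method on a closed convex set does not need exact Hessians. For objectives that are bounded below and have a Lipschitz Hessian, and for criticality radii at least of order $\sqrt{\varepsilon/\kappa}$, it attains the gradient–Hessian trade-off known for unconstrained problems. For smaller radii the constraints make the trade-off worse, and Theorems 3.1 and 4.1 determine the loss up to absolute constants.

The lower bound concerns deterministic algorithms in high dimension that access the feasible set by projections. It does not cover randomized algorithms or a box known in advance, and we do not claim that the projection bound (14) is optimal. The constants were chosen to keep the proofs short, and the method has not been tested numerically.
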